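# Property-Directed Reachability as Obstruction Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Tsukada and Unno's theorem that property-directed reachability (PDR), without its induction rule, computes exactly the *maximally conservative* refinements of a partial proof. When frames are required to be monotone, it computes exactly the monotone ones. The reason is that PDR changes a frame only after finding in it a state that every refinement must remove. Tsukada and Unno also state that a particular relation is a bisimulation between the monotone and non-monotone versions of PDR. A four-state example shows that this statement is false as printed. We prove that the configurations it relates are nevertheless strongly bisimilar under the refinement rules.

## 1 Introduction

*Lazy abstraction with interpolants* [9] and *property-directed reachability* [1, 3, 6] are two standard approaches to safety verification. Both maintain a sequence of over-approximations of reachable states, and both strengthen it when its last member contains a bad state. The former asks an interpolating prover for the new sequence, whereas the latter follows counterexamples backwards one transition at a time.

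Tsukada and Unno [10] read both algorithms as searches for a cyclic proof. Their main technical result identifies the strengthenings that PDR can produce: they are the *maximally conservative* ones, which leave the longest possible prefix of the sequence intact. The result has two parts (numbers refer to the arXiv version).

- A recursive procedure IndPDR, and an equivalent rule system, return exactly the maximally conservative refinements (Proposition 6.7 and Corollary 6.9).
- This rule system is bisimilar to *simplified PDR* (sPDR), which uses the usual monotone frames (Theorem 6.11).

Their proof of maximal conservativity follows the recursion of IndPDR. Each recursive call poses a new refinement problem, with a shorter sequence and a different assertion. They therefore show how maximal conservativity passes to subproblems (Lemma 6.2 and Theorem 6.3), show that it survives composition (Lemma 6.5), and combine these facts by induction over calls and loop iterations (Lemma 6.6). The operational semantics and the bisimulation then carry the result to sPDR.

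This paper keeps the refinement problem fixed. In a sequence $\varphi_0,\dots,\varphi_n$, call a state of $\varphi_i$ an *obstruction* if it can reach a bad state in exactly $n-i$ steps. Every refinement must delete all obstructions, and if there is a refinement at all, deleting them is enough. PDR changes a level only after it has found an obstruction there. Hence it is maximally conservative.

This argument has the following advantages.

- It needs neither the subproblem lemmas nor the composition lemma, since nothing has to be shown optimal about intermediate results.
- It applies directly to IndPDR, to its variant with model-based projection, to the rule system and to sPDR (Theorem 3.3). The characterization no longer depends on a translation between them.
- It shows what a bisimulation has to preserve, namely the obstructions.

The last point matters because the relation $\approx$ named in Theorem 6.11 of [10] is not a bisimulation (Example 4.1). That statement therefore cannot be proved literally. We prove the bisimilarity it asserts: $\approx$ is contained in a strong bisimulation between the unmodified rule systems (Theorem 4.3).

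*Organization of this paper.* Section 2 defines the algorithms. Section 3 proves the characterization and deduces refutational completeness. Section 4 treats the bisimulation. Section 5 discusses earlier work, including the ideas borrowed here, and Section 6 concludes. Appendix A adds the induction rule. No result of [10] is used.

## 2 Background

### 2.1 Partial proofs and refinements

Fix a set $\mathcal D$ of states, initial states $\iota$, a transition relation $\tau$ and an assertion $\alpha$. States outside $\alpha$ are *bad*. We identify a first-order formula with the set it defines, so equality of formulas means equivalence. Every set constructed below is definable from the given ones. A *path* is a sequence of states joined by $\tau$, and

$$\mathrm{post}(X)=\{y\mid \exists x\in X.\ \tau(x,y)\},\qquad \mathrm{pre}(Y)=\{x\mid\exists y\in Y.\ \tau(x,y)\}.$$

**Definition 2.1** ([10]). A *partial proof* is a sequence $\vec\varphi=(\varphi_0,\dots,\varphi_n)$ such that $\varphi_0=\iota$ and

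$$\varphi_i\subseteq\alpha,\qquad \mathrm{post}(\varphi_i)\subseteq\varphi_{i+1}\qquad(0\le i<n).$$

It is *monotone* if $\varphi_0\subseteq\dots\subseteq\varphi_n$. A *refinement* of $\vec\varphi$ is a partial proof $(\varphi'_0,\dots,\varphi'_n)$ with $\varphi'_i\subseteq\varphi_i$ for all $i$ and $\varphi'_n\subseteq\alpha$. It is *maximally conservative* if no refinement agrees with $\vec\varphi$ on a longer prefix.

We call the indices *levels*. In [10] the $\varphi_i$ are the cut formulas of an unfinished cyclic proof, but we need nothing else about the proof system.

### 2.2 The recursive procedure

A *projection* $\pi$ takes a formula $\gamma$ and a transition $(a,b)\in\tau$ with $b\in\gamma$, and returns a formula satisfying

$$a\in\pi(\gamma,a,b)\subseteq\mathrm{pre}(\gamma).$$

The following nondeterministic procedure updates $\vec\varphi$ in place. It is started as $\mathrm{Block}(n,\mathcal D\setminus\alpha)$, and its result is the final value of $\vec\varphi$.

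> $\mathrm{Block}(k,\gamma)$:
>
> 1. If $\iota\cap\gamma\ne\emptyset$, the whole computation fails.
> 2. If $\varphi_k\cap\gamma=\emptyset$, return.
> 3. While some $(a,b)\in\tau$ has $a\in\varphi_{k-1}$ and $b\in\gamma$, choose one and call $\mathrm{Block}(k-1,\pi(\gamma,a,b))$.
> 4. Replace $\varphi_k$ by any $\psi$ with $\mathrm{post}(\varphi_{k-1})\subseteq\psi\subseteq\varphi_k\setminus\gamma$, and return.

A call with $k=0$ ends in line 1 or 2. Line 4 always has a choice, for instance $\varphi_k\setminus\gamma$.

Taking $\pi(\gamma,a,b)=\mathrm{pre}(\{b\})$ gives IndPDR of [10]. Taking the model-based projection [7] of $\exists y.\,\tau(x,y)\wedge\gamma(y)$ at the model $(a,b)$ gives their IndPDR/mbp. By definition, a model-based projection is *finite*: it takes finitely many values for each fixed $\gamma$.

### 2.3 The rule systems

A *configuration* $(c_k\dots c_n\parallel\vec\varphi)$ consists of a stack and a partial proof. The stack is either empty, written $\epsilon$, or a path ending in a bad state. Its top is $c_k$, and $c_i$ is its entry at level $i$. The relation $\longrightarrow$ has three rules.

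- **Candidate.** If the stack is empty, push some $c_n\in\varphi_n\setminus\alpha$.
- **Decide.** If $k\ge1$ and $c_k\notin\iota$, push some $c_{k-1}\in\varphi_{k-1}$ with $\tau(c_{k-1},c_k)$.
- **Conflict.** If $k\ge1$, choose $\psi\supseteq\mathrm{post}(\varphi_{k-1})$ with $c_k\notin\psi$, pop $c_k$, and replace $\varphi_k$ by $\varphi_k\cap\psi$.

The relation $\longrightarrow_{\rm pdr}$ of sPDR acts on monotone partial proofs, whose members are called *frames*. Its rules are the same, except that Decide omits the premise $c_k\notin\iota$ and Conflict also requires $\varphi_{k-1}\subseteq\psi$.

A rule system *can return* $\vec\varphi'$ on input $\vec\varphi$ if it has a run from $(\epsilon\parallel\vec\varphi)$ to $(\epsilon\parallel\vec\varphi')$ and $\varphi'_n\subseteq\alpha$.

A model checker is obtained by starting from the sequence $(\iota)$ and appending $\mathcal D$ after each completed refinement. It reports *unsafe* if Block fails or the stack reaches level $0$. It reports *safe* if, with no call or stack entry pending, $\varphi_i\subseteq\varphi_j$ for some $j<i$. That answer is correct, since $\varphi_0\cup\dots\cup\varphi_{i-1}$ then contains $\iota$, is closed under $\tau$, and lies in $\alpha$.

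## 3 Maximal Conservativity and Obstructions

### 3.1 The levels that must change

For $0\le i\le n$, let $B_i$ be the set of states that can reach a bad state in exactly $n-i$ steps:

$$B_n=\mathcal D\setminus\alpha,\qquad B_{i-1}=\mathrm{pre}(B_i).$$

An element of $\varphi_i\cap B_i$ is an *obstruction* at level $i$. A level that has one is *obstructed*.

**Lemma 3.1.** *Let $\vec\varphi$ be a partial proof.*

*(a) If $i<j$, then $\varphi_i\cap B_j=\emptyset$.*

*(b) If $\varphi_n\subseteq\alpha$, then also $\varphi_i\cap B_i=\emptyset$ for every $i$.*

*Proof.* For $i\le j$, a path of $n-j$ steps from $\varphi_i$ ends in $\varphi_{n-(j-i)}$. In both cases this set lies in $\alpha$. ∎

In particular $\iota\cap B_k=\emptyset$ for $k\ge1$. A stack entry $c_k$ lies in $B_k$, so the premise $c_k\notin\iota$ of Decide always holds. We ignore it from now on.

**Lemma 3.2.** *A refinement of $\vec\varphi$ is maximally conservative if and only if it changes only obstructed levels of $\vec\varphi$.*

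*Proof.* An obstruction at level $i<n$ has a successor that is an obstruction at level $i+1$. So the unobstructed levels form a prefix. By Lemma 3.1(b), every refinement changes every level outside this prefix. In particular, since a refinement exists, level $0$ is unobstructed.

It remains to find a refinement that keeps the whole prefix. Take $(\varphi_i\setminus B_i)_{0\le i\le n}$. It starts with $\iota$, its last member lies in $\alpha$, and successors of states outside $B_i$ are outside $B_{i+1}$. ∎

### 3.2 The characterization

**Theorem 3.3.** *Let $\vec\varphi$ be a partial proof and $\pi$ any projection. The following are equivalent:*

1. *$\vec\varphi'$ is a maximally conservative refinement of $\vec\varphi$.*
2. *Block can return $\vec\varphi'$ on input $\vec\varphi$.*
3. *$\longrightarrow$ can return $\vec\varphi'$ on input $\vec\varphi$.*

*If $\vec\varphi$ is monotone, then sPDR can return exactly those maximally conservative refinements of $\vec\varphi$ that are monotone.*

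*Proof.* **Every result is maximally conservative.** Line 4 and Conflict replace some $\varphi_k$, $k\ge1$, by a subset that still contains $\mathrm{post}(\varphi_{k-1})$. In sPDR the subset also contains $\varphi_{k-1}$. A call $\mathrm{Block}(k,\gamma)$ returns only with $\varphi_k\cap\gamma=\emptyset$. Hence every result is a refinement, and it is monotone in the case of sPDR.

Suppose that level $k$ is changed.

- If Conflict changes it, the popped state $c_k$ lies in $B_k$, and it lay in $\varphi_k$ when it was pushed.
- If line 4 changes it, some state lay in $\varphi_k\cap\gamma$ at line 2. Moreover $\gamma\subseteq B_k$, because the first call has $\gamma=B_n$ and $\pi(\gamma,a,b)\subseteq\mathrm{pre}(\gamma)$.

Since $\varphi_k$ only shrinks, in both cases level $k$ was obstructed in the input. Lemma 3.2 applies.

**Every maximally conservative refinement $\vec\varphi'$ is a result.** If no level is obstructed, then $\varphi_n\subseteq\alpha$ and $\vec\varphi'=\vec\varphi$, and each process returns it at once. Otherwise let $m\ge1$ be the least obstructed level. Take a path $c_m\dots c_n$ from $\varphi_m$ to a bad state, so that $c_k\in\varphi_k\cap B_k$ for $m\le k\le n$. Lemma 3.2 gives $\varphi'_i=\varphi_i$ for $i<m$, and Lemma 3.1(b) gives

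$$\mathrm{post}(\varphi'_{k-1})\ \subseteq\ \varphi'_k\ \subseteq\ \varphi_k\setminus B_k\qquad(m\le k\le n).\tag{1}$$

First descend along the path. The rule systems push $c_n,\dots,c_m$. Block chooses the transition $(c_{k-1},c_k)$ at each level $k>m$. Each of its calls has $c_k\in\gamma\subseteq B_k$ and $k\ge1$, and so gets past lines 1 and 2.

Then install $\varphi'_k$ for $k=m,\dots,n$ in turn. At each stage, level $k-1$ already holds $\varphi'_{k-1}$. By (1), Conflict may choose $\psi=\varphi'_k$, and so may sPDR if $\vec\varphi'$ is monotone. Also by (1), the loop condition of Block is false and line 4 may choose $\psi=\varphi'_k$. The result is $\vec\varphi'$. ∎

### 3.3 Application: refutational completeness

We can now recover the termination and refutational completeness of IndPDR/mbp. The termination argument is that of [10, Theorem 6.13]. As there, external solvers are assumed to answer all satisfiability, interpolation and projection queries.

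**Corollary 3.4.** *If $\pi$ is finite, then Block always terminates, and it fails exactly when a bad state is reachable from $\iota$ in $n$ steps. The resulting model checker reports every unsafe system as unsafe.*

*Proof.* Each iteration of line 3 selects a set $\pi(\gamma,a,b)$ that meets $\varphi_{k-1}$. Once the recursive call returns, that set stays disjoint from $\varphi_{k-1}$, so it is not selected again. Termination follows by induction on $k$.

If line 1 fails, then $\iota$ meets $B_k$, so $k=0$ by Lemma 3.1(a). Conversely, if $\iota$ meets $B_0$, there is no refinement by Lemma 3.1(b), so Block must fail. On an unsafe system the model checker never reports *safe*. It therefore proceeds until $n$ is the length of a shortest error path, where Block fails. ∎

## 4 sPDR vs. IndPDR as Transition Systems

Theorem 3.3 compares results. This section compares individual steps. We write $\vec F$ for the frames of sPDR.

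### 4.1 The cumulative relation

Let $(\vec c\parallel\vec\varphi)\approx(\vec c\parallel\vec F)$ mean that $F_j=\varphi_0\cup\dots\cup\varphi_j$ for every $j$. Theorem 6.11 of [10] states that $\approx$ is a bisimulation between $\longrightarrow$ and $\longrightarrow_{\rm pdr}$. However, shrinking $\varphi_k$ may shrink these unions above level $k$, while sPDR changes only $F_k$.

**Example 4.1.** Let $\mathcal D=\{s,p,q,r\}$, $\iota=\{s\}$, $\tau=\{(p,q),(q,r)\}$ and $\alpha=\mathcal D\setminus\{r\}$. Then

$$(pqr\parallel\{s\},\{s,p\},\{s,q\},\mathcal D)\ \approx\ (pqr\parallel\{s\},\{s,p\},\{s,p,q\},\mathcal D).$$

Both sides can pop $p$, using $\psi=\{s\}$. After any such step on the left, $p\notin\varphi_0\cup\varphi_1\cup\varphi_2$. After any such step on the right, $p\in F_2$. So $\approx$ is not a simulation in either direction.

Both configurations occur in executions of the model checkers. In rounds $n=1,2$, push $r$ and pop it using the displayed set at level $n$ as $\psi$. In round $3$, push $r$, $q$ and $p$. Adding isolated states gives the same example over an infinite domain. ∎

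### 4.2 A bisimulation

The remedy is to require only that the two sides have the same obstructions, with $\varphi_j\subseteq F_j$. Write

$$X\sqsubseteq_jY\quad\text{for}\quad Y\cap B_j\subseteq X\subseteq Y,$$

and let $(\vec c\parallel\vec\varphi)\sim(\vec c\parallel\vec F)$ mean that $\varphi_j\sqsubseteq_jF_j$ for every $j$. This reformulates the relation that [10, Appendix B] uses for PDR with induction; see Appendix A.

**Lemma 4.2.** *Let $\vec\varphi'$ and $\vec F$ be partial proofs with levels $0,\dots,n$, with $\vec F$ monotone, and let $1\le k\le n$. If $\varphi'_{k-1}\sqsubseteq_{k-1}F_{k-1}$ and $\varphi'_k\subseteq F_k$, then*

$$\chi=\varphi'_k\cup F_{k-1}\cup\mathrm{post}(F_{k-1})$$

*satisfies $\varphi'_k\sqsubseteq_k\chi$ and $\chi\subseteq F_k$.*

*Proof.* Only $\chi\cap B_k\subseteq\varphi'_k$ needs an argument. The frame $F_{k-1}$ misses $B_k$ by Lemma 3.1(a). If $y\in B_k$ is a successor of $x\in F_{k-1}$, then $x\in F_{k-1}\cap B_{k-1}\subseteq\varphi'_{k-1}$, so $y\in\varphi'_k$. ∎

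**Theorem 4.3.** *For each $n$, the relation $\sim$ contains $\approx$ and is a strong bisimulation between $\longrightarrow$ and $\longrightarrow_{\rm pdr}$. That is, from $\sim$-related configurations, each step on either side is matched by one step on the other, ending in $\sim$-related configurations.*

*Moreover, from $\approx$-related configurations, every run of $\longrightarrow$ can be matched so that $\approx$ holds whenever the stack is empty.*

*Proof.* Lemma 3.1(a) gives ${\approx}\subseteq{\sim}$. A state pushed at level $j$ lies in $B_j$, so it belongs to $\varphi_j$ exactly when it belongs to $F_j$. Thus the two sides allow the same pushes.

A Conflict step of sPDR is matched using the same $\psi$. This is allowed because $\varphi_{k-1}\subseteq F_{k-1}$, and intersecting both sides with $\psi$ preserves $\sqsubseteq_k$.

A Conflict step of $\longrightarrow$ that produces $\vec\varphi'$ is matched using $\chi$ from Lemma 4.2. This set contains $F_{k-1}$ and $\mathrm{post}(F_{k-1})$. It excludes $c_k$, because $c_k\in B_k\setminus\varphi'_k$. The new frame is $F_k\cap\chi=\chi$, so $\sim$ is preserved.

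For the last claim, we check that these answers maintain $F_j=\varphi_0\cup\dots\cup\varphi_j$ at every level without a stack entry. Pushes clearly do. When $c_k$ is popped, the equation at level $k-1$ gives $\mathrm{post}(F_{k-1})\subseteq F_{k-1}\cup\varphi'_k$. Hence $\chi=F_{k-1}\cup\varphi'_k$, which is the equation at level $k$. ∎

The last claim lets us pass from one refinement round to whole executions. Following [10], we call the model checker built on $\longrightarrow$ Impact/mc.

**Corollary 4.4.** *Every execution of the sPDR model checker is an execution of Impact/mc. Every execution of Impact/mc is matched step for step by an execution of sPDR with the same stacks and the same verdict, except that sPDR may stop earlier with the verdict "safe".*

*Proof.* The first claim holds because every $\longrightarrow_{\rm pdr}$-step is a $\longrightarrow$-step. For the second, apply Theorem 4.3 in each round. Under $\approx$, we have $\varphi_n\subseteq\alpha$ exactly when $F_n\subseteq\alpha$, and appending $\mathcal D$ preserves $\approx$. Finally, $\varphi_i\subseteq\varphi_j$ with $j<i$ implies $F_i=F_{i-1}$. ∎

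## 5 Related Work

*Maximal conservativity.* The algorithms and the characterization are due to Tsukada and Unno [10], who sharpened earlier comparisons of PDR with interpolation [2, 3]. They later applied their inductive method to Spacer [11]. We know of no other proof of the characterization.

Three ingredients above come from [10]: the descent along one path in the second half of Theorem 3.3 (their Lemma 6.8), the termination argument, and the relation $\sim$. Our set $\chi$ also adapts their choice of $F_{k-1}\vee\psi$ in Appendix B. What this paper adds is the direct proof of maximal conservativity for all the processes at once, the counterexample, and the strong bisimulation that replaces $\approx$.

*Extension levels.* Avy [12] interpolates over the shortest suffix of the frames whose unrolling cannot reach a bad state. Govind et al. [5, Proposition 1] characterize the *extension levels* of a trace by unsatisfiability of that unrolling. Lemma 3.2 is essentially this criterion, stated in terms of individual states. That form is useful here because PDR holds such a state whenever it changes a frame.

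*Backward reachability.* The sets $B_i$ are standard. Feldman et al. [4] analyze PDR through bounded backward reachability. Kori et al. [8] bound frames and counterexample sequences by iterated weakest preconditions. Their invariants (A2), (A3) and (PN) correspond to Lemma 3.1(a) and to the fact that counterexamples witness obstructions. They use these invariants in proving their algorithms correct, whereas we use them to determine the exact set of possible refinements.

## 6 Conclusion and Future Work

Without the induction rule, PDR is maximally conservative because each level it changes contains a state that no refinement can keep. The same states determine which counterexamples it can push, and this yields the bisimulation between its monotone and non-monotone forms.

Our argument uses the fact that counterexamples are paths. For non-linear Horn clauses they are trees, and a refinement may be free to choose which branch to block. We leave open whether a comparable description exists in that setting.

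## Appendix A. Adding the Induction Rule

Lemma 4.2 also proves the comparison with Hoder and Bjørner's PDR stated in [10, Theorem B.1]. Add the following rule to both systems.

- **Induction.** Choose $\ell\le n$ and $\psi\supseteq\iota$ with $\mathrm{post}(\varphi_i\cap\psi)\subseteq\psi$ for all $i<\ell$. Intersect levels $0,\dots,\ell$ with $\psi$.

On the monotone side, also replace Conflict by the following rule.

- **Conflict/PDR.** If $k\ge1$, choose $\psi\supseteq\iota\cup\mathrm{post}(F_{k-1})$ with $c_k\notin\psi$. Pop $c_k$ and intersect levels $0,\dots,k$ with $\psi$.

Both rules preserve partial proofs and monotonicity.

The relation in [10] asks, for every $j$, that $F_j$ contain $\varphi_0\cup\dots\cup\varphi_j$ and that the difference miss $B_j\cup\dots\cup B_n$. By monotonicity and Lemma 3.1(a), this is exactly $\sim$.

**Theorem A.1.** *For each $n$, the relation $\sim$ is a weak bisimulation between the extended systems: each step on either side is matched by finitely many steps on the other.*

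*Proof.* Pushes are matched as in Theorem 4.3.

An Induction step on $\vec F$ is matched using the same $\ell$ and $\psi$, since $\varphi_i\subseteq F_i$. Conflict/PDR is matched by Conflict followed by Induction with $\ell=k$, both using the same $\psi$. Their premises hold since $\varphi_i\subseteq F_{k-1}$ for $i<k$. In each case both sides intersect the same levels with the same set, which preserves $\sim$.

Conversely, the set $\chi$ of Lemma 4.2 contains $F_{k-1}\cup\mathrm{post}(F_{k-1})$. It is therefore admissible for Induction with $\ell=k$, and intersecting with it leaves the frames below level $k$ unchanged. So Conflict is matched by Conflict/PDR with $\chi$, as before. An Induction step producing $\vec\varphi'$ is matched by applying Induction with $\chi$ at levels $k=1,\dots,\ell$ in turn. Initially $\varphi'_0=F_0$, and the step at level $k$ establishes $\varphi'_k\sqsubseteq_kF_k$, as Lemma 4.2 requires for the next level. ∎
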